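\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{ass}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pro}{\mathbb P}
\newcommand{\HH}{\mathbb H}
\newcommand{\Lm}{\mathcal L}
\newcommand{\F}{\mathcal F}
\newcommand{\V}{\mathcal V}
\newcommand{\vt}{\vartheta}
\newcommand{\etr}{\varepsilon_{\rm tr}}
\newcommand{\ets}{\varepsilon_{\rm ts}}
\newcommand{\one}{\mathbf 1}
\newcommand{\rP}{\stackrel{P}{\longrightarrow}}
\newcommand{\sign}{\operatorname{sign}}

\title{Asymptotic Behavior of Adversarial Training\\ with Sparse and Heavy-Tailed Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

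\begin{document}
\maketitle

\begin{abstract}
Taheri, Pedarsani and Thrampoulidis computed the limiting test errors of adversarially trained linear classifiers for Gaussian features, and conjectured that their formulas persist for sub-Gaussian ones. We determine the limit for every feature distribution with independent coordinates that are identically distributed up to scale. The distribution may depend on the dimension and need not have any moments. We only ask that the normalized sum of the coordinates converge in law. The errors then depend on the distribution through the L\'evy--Khintchine triplet of that limit, and are given by a strongly convex variational problem on a Poisson tree. The result covers mixture models and generalized linear models, $\ell_q$ attacks with $2\le q\le\infty$, and Lipschitz losses such as the hinge and logistic losses. It gives exact asymptotics for sparse features, for features of infinite variance, and for Gaussian features with outlying entries. When the L\'evy measure vanishes, it proves the conjectured universality.
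\end{abstract}

\section{Introduction}
Adversarial training fits a classifier to worst-case perturbations of its training data. For linear classifiers, its performance can be computed exactly when the sample size $m$ and the dimension $n$ grow proportionally. Theorem~1 of Taheri, Pedarsani and Thrampoulidis \cite{TPT} does so for $\ell_\infty$ attacks and Gaussian features with diagonal covariance. It expresses the adversarial test error through a min-max problem in eight scalars.

Many features are far from Gaussian. Word counts are sparse, financial data have heavy tails, and measurements contain occasional gross errors. In each case, a few coordinates of a sample contribute a constant fraction of its score. The weight given to such a coordinate then interacts strongly with a few training samples, and the usual decoupling into scalar problems breaks down. What is the error of adversarial training in this situation, and where does the Gaussian prediction stop being valid?

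Our contributions are as follows.

\noindent$\bullet$~We extend Theorem~1 of \cite{TPT} from Gaussian coordinates to an arbitrary coordinate law, assuming only that the normalized sum of the coordinates converges. We obtain the limits of the training loss, of the empirical distribution of the weights, and of the standard and adversarial errors. See Theorem~\ref{thm:main}.

\noindent$\bullet$~We locate the boundary of the Gaussian prediction. It holds when the normalized sum is asymptotically standard normal. In the mixture model it fails whenever the limit has a jump component. For stable features we find the formula that replaces it. See Section~\ref{sec:ill}.

\noindent$\bullet$~Our proof treats the dense and sparse parts of the data together. It combines a Gaussian comparison inequality with local weak convergence, and it removes arbitrarily large entries by a percolation argument. See Section~\ref{sec:sketch}.

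One hypothesis is stronger than in \cite{TPT}: when jumps are present, we need a Lipschitz loss. In the Gaussian universality class we also cover the exponential loss.

\subsection{Prior Works}
Besides \cite{TPT}, exact asymptotics for adversarially trained linear classifiers appear in \cite{JS,Tanner,Vil}. These works treat various attack norms and regularizers, always with Gaussian features. For ordinary empirical risk minimization, Gaussian formulas have been extended to light-tailed designs in \cite{KM,MS,HS}, among others. Departures from them are known for elliptical designs \cite{EK,ASV} and linear factor mixtures \cite{ML}. The most general results that we know are \cite{Yaa,Zhang}. They assume a smooth loss and a concentration or Poincar\'e inequality for the data, which excludes the jump components studied here.

The closest results on our class of matrices concern spectra. Matrices with infinite-variance entries were analyzed in \cite{BG,BDG,BCC}, and Jung \cite{Jung} treated general L\'evy--Khintchine triplets. Resolvent methods apply to quadratic problems, whereas adversarial training is neither quadratic nor smooth. We are not aware of earlier exact asymptotics for hinge-loss or logistic classifiers under this class of designs, even without an adversary.

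We borrow several ideas. Describing the limit of a random optimization problem by a problem on a Poisson tree is Aldous's objective method \cite{Ald,AS}. The use of Gordon's inequality \cite{Gor} together with convex duality is the convex Gaussian min-max theorem \cite{Sto,TOH}. Formulating its limit as a convex problem in a Hilbert space follows \cite{MRSY,BK}. Entrywise replacement in a smoothed minimum follows \cite{Cha,KM}, and leave-one-out bounds are used for the same purpose as here in \cite{HS}.

\subsection*{Notation}
For $v,w\in\R^k$, we write $\|v\|$ for the Euclidean norm, $(v,w)=\frac1k\sum_jv_jw_j$, and $|v|_p=(\frac1k\sum_j|v_j|^p)^{1/p}$. For a random variable, $\|X\|_p=(\E|X|^p)^{1/p}$. The Wasserstein-2 distance is $W_2$, the Gaussian tail function is $Q$, and $x_+=\max(x,0)$. Positive constants $c,C$ do not depend on $n$.

\section{Problem Formulation}

\subsection{Data Model}
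Let $z_{ij}$, $i\le m$, $j\le n$, be i.i.d.\ real random variables whose law may depend on $n$. Let $\Sigma_n=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$ and $\theta^\star\in\R^n$ be deterministic. The samples are independent, with
\begin{equation}\label{eq:model}
\Pro(y_i=1\mid z_i)=\pi\big(\langle\theta^\star,\Sigma_n^{1/2}z_i\rangle\big),\qquad x_i=\chi\,y_i\theta^\star+\Sigma_n^{1/2}z_i ,
\end{equation}
where $y_i\in\{\pm1\}$ and $\pi:\R\to[0,1]$ is measurable.

\paragraph{Mixture Models.} Here $\chi=1$ and $\pi$ is constant.

\paragraph{Generalized Linear Models.} Here $\chi=0$. The logistic and signed models correspond to $\pi(t)=1/(1+e^{-t})$ and $\pi(t)=\one\{t>0\}$.

For standard normal $z_{ij}$, these are the two models of \cite{TPT}. Put $A_{ij}=z_{ij}/\sqrt n$ and $T_j=\sqrt n\,\theta_j^\star$.

\begin{ass}\label{ass:1}
The sum $\sum_{j=1}^nA_{1j}$ converges in distribution.
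\end{ass}

By the classical theory of triangular arrays \cite[Ch.~15]{Kal}, the limit has characteristic function $e^{\Psi}$, where
\[
\Psi(t)=ibt-\tfrac12\sigma^2t^2+\int\big(e^{itx}-1-itx\one\{|x|\le1\}\big)\,\nu(dx)
\]
and $\nu$ is a measure on $\R\setminus\{0\}$ with $\int\min(1,x^2)\,d\nu<\infty$. Every such triplet $(b,\sigma,\nu)$ occurs. Call $\eta>0$ \emph{regular} if $\nu(\{\pm\eta\})=0$. All cutoffs below are regular. For such $\eta$, the measures $n\Pro(A_{11}\in\cdot)$ converge weakly to $\nu$ on $\{|x|>\eta\}$, and
\begin{equation}\label{eq:array}
n\E[A_{11};|A_{11}|\le\eta]\to b_\eta,\qquad n\E[A_{11}^2;|A_{11}|\le\eta]\to\sigma^2+v_\eta .
\end{equation}
Here $b_\eta=b+\int x(\one\{|x|\le\eta\}-\one\{|x|\le1\})\,d\nu$ and $v_\eta=\int_{|x|\le\eta}x^2\,d\nu$.

\begin{ass}\label{ass:2}
We have $c\le\lambda_j\le C$. The empirical law of $(T_j,\lambda_j)$ converges in $W_2$ to the law $\Pi$ of a pair $(T,L)$ with $\zeta^2:=\E[LT^2]>0$.
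\end{ass}

\begin{ass}\label{ass:3}
The function $\pi$ is almost surely continuous at the random variable $\Xi_0$ defined by $\E e^{is\Xi_0}=\exp\E\Psi(s\sqrt L\,T)$.
\end{ass}

Assumption~\ref{ass:3} always holds for the mixture and logistic models. It holds for the signed model if $\sigma>0$ or $\nu(\R)=\infty$.

\subsection{Asymptotic Regime}
We let $m,n\to\infty$ with $m/n\to\delta\in(0,\infty)$.

\subsection{Robust Learning}
Fix $q\in[2,\infty]$ and let $p\in[1,2]$ be its dual exponent. An adversary with budget $\varepsilon$ may add any vector of $\ell_q$ norm at most $\varepsilon n^{1/q-1/2}$. For $q=\infty$ and $q=2$, this is the scaling of \cite{TPT}. The best attack lowers the margin of $\theta$ by $\varepsilon|\sqrt n\theta|_p$. Adversarial training with budget $\etr\ge0$ and ridge parameter $r>0$ therefore returns
\begin{equation}\label{eq:erm}
\widehat\theta=\arg\min_{\theta\in\R^n}\ \frac1m\sum_{i=1}^m\Lm\big(y_i\langle x_i,\theta\rangle-\etr|\sqrt n\theta|_p\big)+r\|\theta\|^2 .
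\end{equation}
The loss $\Lm:\R\to[0,\infty)$ is convex, nonincreasing, nonconstant and $1$-Lipschitz. Other Lipschitz constants are handled by rescaling $r$. The \emph{adversarial test error} $\mathcal E_{\ets}(\widehat\theta)$ is the probability, given $\widehat\theta$, that an adversary with budget $\ets$ can make $\widehat\theta$ misclassify a fresh sample. The standard error is the case $\ets=0$.

\section{Asymptotics for Adversarial Training with General Features}
We first define the limiting object.

\paragraph{The tree.} It has \emph{sample} vertices and \emph{feature} vertices. A sample vertex has one feature child for each point of a Poisson process with intensity $\nu$. A feature vertex has one sample child for each point of a Poisson process with intensity $\delta\nu$. The point is the weight $a_{ij}$ of the edge. Each feature vertex carries marks $(T,L)\sim\Pi$ and $H\sim\mathcal N(0,1)$. Each sample vertex carries marks $S,G\sim\mathcal N(0,1)$ and $U\sim\mathrm{Unif}[0,1]$. All these are independent. The root $o$ may be of either type.

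\paragraph{Rules.} A function of the rooted tree is \emph{local of level $\eta$} if it is bounded and depends only on a ball of fixed radius about the root, in the subgraph of edges with $|a|>\eta$. Let $\HH_{\rm f}$ and $\HH_{\rm s}$ be the $L^2$ closures of the local functions for a feature root and a sample root, respectively. For such a function $\vt$, we write $\vt_j$ for its value on the tree re-rooted at $j$. A \emph{rule} is a local function $\vt\in\HH_{\rm f}$ for which there is a $K<\infty$ such that $\vt=0$ whenever the root has an edge with $|a|>K$. Rules form a dense linear subspace of $\HH_{\rm f}$.

\paragraph{The margin.} At a sample root, define
\[
X_\eta(\vt)=b_\eta\E[\sqrt L\vt]+\sum_{j\sim o,\ |a_{oj}|>\eta}a_{oj}\sqrt{L_j}\,\vt_j,\qquad X(\vt)=\lim_{\eta\downarrow0}X_\eta(\vt).
\]
The limit exists if $\vt$ is local of level $\eta$, and also if $\vt=T$. Indeed, at children with $|a_{oj}|\le\eta$, the pairs $(L_j,\vt_j)$ are i.i.d.\ and independent of the weights. The remainder is thus a compensated Poisson sum, and
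\begin{equation}\label{eq:small}
\E\big(X(\vt)-X_\eta(\vt)\big)^2=v_\eta\,\E[L\vt^2].
\end{equation}
The label of the root is $Y=1$ if $U\le\pi(\sigma\zeta S+X(T))$, and $Y=-1$ otherwise. Set
\[
\mu(\vt)=\frac{\E[LT\vt]}{\zeta},\qquad \alpha(\vt)=\sqrt{\E[L\vt^2]-\mu(\vt)^2},\qquad \tau(\vt)=\frac{\sigma}{\sqrt\delta}\,\E[H\sqrt L\vt],
\]
\[
Z(\vt,\alpha)=Y\big(X(\vt)+\sigma\mu(\vt)S\big)+\sigma\alpha G+\chi\E[T\vt]-\etr\|\vt\|_p .
\]

\paragraph{The variational problem.} For a rule $\vt$, let
\begin{equation}\label{eq:F}
\F(\vt)=\inf_{\alpha\ge\alpha(\vt),\ e\in\HH_{\rm s}}\Big\{\E\Lm\big(Z(\vt,\alpha)+e\big)+\big(\|e\|_2-\tau(\vt)\big)_+\Big\}+r\,\E\vt^2 .
\end{equation}
The expression in braces is jointly convex, and $\alpha(\cdot)$ is a seminorm. Hence $\F-r\|\cdot\|_2^2$ is convex. It follows that all minimizing sequences of rules converge in $L^2$ to the same element $\vt^\star\in\HH_{\rm f}$, and that
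\begin{equation}\label{eq:growth}
\F(\vt)\ge\inf\F+r\|\vt-\vt^\star\|_2^2 .
\end{equation}
Finally, let $(\Xi_0,\Xi_1)$ and $Y_0\in\{\pm1\}$ have the law given by
\begin{equation}\label{eq:Xi}
\E e^{is\Xi_0+it\Xi_1}=\exp\E\Psi\big(\sqrt L(sT+t\vt^\star)\big),\qquad \Pro(Y_0=1\mid\Xi_0,\Xi_1)=\pi(\Xi_0).
\end{equation}

\begin{theorem}\label{thm:main}
Let the data follow \eqref{eq:model}, under Assumptions~\ref{ass:1}--\ref{ass:3}.
\begin{enumerate}
\item[(a)] The optimal value of \eqref{eq:erm} converges in probability to $\inf\F$.
\item[(b)] The empirical law of $(T_j,\lambda_j,\sqrt n\,\widehat\theta_j)$ converges in $W_2$, in probability, to the law of $(T,L,\vt^\star)$.
\item[(c)] The adversarial test error satisfies
\begin{equation}\label{eq:err}
\mathcal E_{\ets}(\widehat\theta)\rP\Pro\Big(Y_0\Xi_1+\chi\E[T\vt^\star]<\ets\|\vt^\star\|_p\Big)
\end{equation}
for every $\ets\ge0$ for which the corresponding equality has probability zero. If $\vt^\star\ne0$, this excludes at most countably many $\ets$. It excludes none if, in addition, $\sigma>0$ or $\nu(\R)=\infty$.
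\item[(d)] If $q=\infty$, $(\sigma,\nu)\ne(0,0)$, and $\Lm$ is differentiable at $0$ with $\Lm'(0)<0$, then $\vt^\star\ne0$ for every $\etr$.
\end{enumerate}
If $\nu=0$ and $\sigma>0$, the Lipschitz condition can be weakened to $\Lm(t)\le Ce^{C|t|}$. The term $(\|e\|_2-\tau(\vt))_+$ in \eqref{eq:F} is then replaced by the constraint $\|e\|_2\le\tau(\vt)$.
\end{theorem}

\subsection{Illustrations}\label{sec:ill}
In this subsection $q=\infty$ and $\Lm'(0)<0$. The following are examples of Assumption~\ref{ass:1}.

\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lcc}
Law of $z_{ij}$ & $\sigma$ & $\nu$\\\hline
any fixed law with mean $0$ and variance $1$ & $1$ & $0$\\
$\pm\sqrt{n/d}$ with probability $\frac d{2n}$ each, otherwise $0$; \ $d\to\infty$ & $1$ & $0$\\
the same, with $d$ fixed & $0$ & mass $d/2$ at each of $\pm d^{-1/2}$\\
the previous line plus an independent $\mathcal N(0,1)$ & $1$ & mass $d/2$ at each of $\pm d^{-1/2}$\\
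$n^{1/2-1/\mathsf a}$ times a symmetric $\mathsf a$-stable variable, $0<\mathsf a<2$ & $0$ & $c|x|^{-1-\mathsf a}dx$
\end{tabular}
\end{center}

\begin{corollary}\label{cor:univ}
If $(b,\sigma,\nu)=(0,1,0)$, the standard and adversarial errors have the same limits as for Gaussian features. Conversely, consider the mixture model with $0<\pi<1$ and $\nu\ne0$. Then the limit in \eqref{eq:err}, as a function of $\ets$, is not of the Gaussian form $Q(c_1-c_2\ets)$ for any $c_1,c_2$.
\end{corollary}

The first statement proves the conjecture of \cite[Appendix A.2]{TPT} for independent coordinates, for the hinge, logistic and exponential losses. The third line of the table shows that the mean and covariance alone do not determine the error.

\begin{corollary}\label{cor:stable}
Consider the mixture model with $\Psi(t)=-|t|^{\mathsf a}$, $0<\mathsf a<2$. Let $Q_{\mathsf a}$ be the tail function of this stable law. For every $\ets\ge0$,
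\[
\mathcal E_{\ets}(\widehat\theta)\rP Q_{\mathsf a}\left(\frac{\E[T\vt^\star]-\ets\E|\vt^\star|}{\|\sqrt L\,\vt^\star\|_{\mathsf a}}\right).
\]
\end{corollary}

Thus the noise in the score is measured by the $\ell_{\mathsf a}$ size of the classifier, in place of its Euclidean norm.

\subsection{Proof Sketch}\label{sec:sketch}
The full proof is in the appendix. It has four parts.

\paragraph{The Key Statistics for the Adversarial Error.} For Gaussian features, three statistics of a classifier determine its error. In general, the whole empirical law of its coordinates is needed.

\begin{lemma}\label{lem:score}
Let $\vt\in\R^n$ be deterministic, and suppose that the empirical law of $(T_j,\lambda_j,\vt_j)$ converges in $W_2$ to the law of some triple $(T,L,\vt^\star)$. Then $\sum_jA_{1j}\sqrt{\lambda_j}\,(T_j,\vt_j)$ converges in law to the pair $(\Xi_0,\Xi_1)$ of \eqref{eq:Xi}.
\end{lemma}

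We recover this empirical law by perturbing the ridge penalty. It then suffices to compute optimal values.

\paragraph{Small Entries.} We replace the entries with $|A_{ij}|\le\eta$ by Gaussian ones, and apply Gordon's inequality conditionally on the rest. This produces $S,G,H$ and $e$ in \eqref{eq:F}. A weight can now adapt to the marks $G$ of neighboring samples, so the objective need not increase with $\alpha$. We therefore use a form of the comparison in which $\alpha$ is a free variable. This keeps the auxiliary problem convex.

\paragraph{Entries of Constant Size.} The auxiliary problem lives on a sparse random graph that converges locally to the tree. Evaluating a rule on the graph gives an upper bound. A weak limit of the minimizers gives the matching lower bound, by convexity. No decay of correlations is needed.

\paragraph{Large Entries.} Deleting the samples with an entry above $K$ lowers the optimal value. Forcing the corresponding weights to be zero raises it. Without moment assumptions, it is not clear that these bounds meet as $K\to\infty$. We show that they do, by setting the weights to zero on entire clusters of a subcritical percolation.

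\section{Further Discussion on the Asymptotic Results}

\begin{remark}[A System of Equations]
Let $q=\infty$, let $\nu$ be finite with bounded support, and put $b_0=\lim_{\eta\downarrow0}b_\eta$. By Lemma~\ref{lem:norm} below, $\F$ extends continuously to $\HH_{\rm f}$. Suppose that $\vt\in\HH_{\rm f}$, $u\in\HH_{\rm s}$ and $\kappa,\xi\ge0$ satisfy
\begin{gather*}
-u\in\partial\Lm\big(Z(\vt,\alpha(\vt))+\kappa u\big),\qquad
\vt=\frac{\sign(h)\,(|h|-\etr\E u)_+}{2r+\xi L},\\
\kappa\|u\|_2=\tau(\vt),\qquad \xi\alpha(\vt)=-\sigma\E[Gu],
\end{gather*}
where, at a feature root,
\[
h=\chi T\,\E u+\big(\sigma\E[YSu]+\xi\mu(\vt)\big)\frac{LT}\zeta+\sqrt L\Big(b_0\E[Yu]+\frac{\sigma\|u\|_2}{\sqrt\delta}H+\frac1\delta\sum_{i\sim o}a_{io}Y_iu_i\Big).
\]
Then $\vt=\vt^\star$. To see this, consider a competitor $(\vt',\alpha',e')$ in \eqref{eq:F}. Bound $\Lm$ below by its supporting line of slope $-u$. Use $x_+\ge\|u\|_2x$, the inequality $\alpha(\vt)\alpha'\ge\E[L\vt\vt']-\mu(\vt)\mu(\vt')$, and identity \eqref{eq:mtp} below. The resulting lower bound is minimized pointwise at $\vt'=\vt$, and it is attained by $(\vt,\alpha(\vt),\kappa u)$.

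When $\nu=0$, the sums over neighbors disappear. What remains is a scalar proximal map and a soft threshold coupled through finitely many expectations, as in \cite{TPT}. When $\nu\ne0$, these two maps are also coupled along the edges of the tree.
\end{remark}

\begin{remark}[On Assumption~\ref{ass:1}]
The assumption says that the noise in the score of the single classifier $(1,\dots,1)/\sqrt n$ has a limit law. Theorem~\ref{thm:main} shows that no other information about the coordinate law affects the limit. If that noise is merely tight, the theorem describes the subsequential limits, provided Assumption~\ref{ass:3} holds for them.
\end{remark}

\section{Conclusions and Future Directions}
We computed the limiting errors of adversarial training for independent coordinates with an arbitrary law. Gaussian features are one member of a family indexed by L\'evy--Khintchine triplets. In the presence of jumps our formula is infinite-dimensional, and we do not reduce it to finitely many scalars. We also leave open non-Lipschitz losses when $\nu\ne0$, the unregularized case $r=0$, and non-diagonal $\Sigma_n$.

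\appendix
\section*{Appendix}

\section{Preliminaries}
Write $D=\Sigma_n^{1/2}$ and $\vt=\sqrt n\theta$. Let $f(t,l,x)$ be either $x^2$ or a smooth compactly supported function. Put $\rho(t,l,x)=rx^2+\gamma f(t,l,x)$, with $|\gamma|$ so small that $r\le\partial_x^2\rho\le3r$. We study
\begin{equation}\label{eq:Vn}
V_n=\min_{\vt\in\R^n}\ \frac1m\sum_i\Lm\big(y_i(AD\vt)_i+\chi(T,\vt)-\etr|\vt|_p\big)+R_n(\vt),\qquad R_n(\vt)=\frac1n\sum_j\rho(T_j,\lambda_j,\vt_j).
\end{equation}
For $\gamma=0$ this is \eqref{eq:erm}. Until Appendix~\ref{app:final}, $\F$ denotes \eqref{eq:F} with $\E\rho(T,L,\vt)$ in place of $r\E\vt^2$, and $\V=\inf\F$. Comparison with $\vt=0$ shows that all optimal values below are bounded by a deterministic constant. The same holds for $|\vt|_2$ or $\|\vt\|_2$ at near-minimizers.

\subsection{Score of an Arbitrary Estimator (Proof of Lemma~\ref{lem:score})}
Let $\Psi_n(t)=n(\E e^{itA_{11}}-1)$. Assumption~\ref{ass:1} gives $\Psi_n\to\Psi$ locally uniformly, and \eqref{eq:array} gives $|\Psi_n(t)|\le C(1+t^2)$. Put $c_j=\sqrt{\lambda_j}(sT_j+t\vt_j)$. By $W_2$ convergence, the numbers $c_j^2$ are uniformly integrable under the empirical measure. In particular, $\max_jc_j^2=o(n)$. Therefore
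\[
\prod_j\Big(1+\frac{\Psi_n(c_j)}n\Big)=\exp\Big(\frac1n\sum_j\Psi_n(c_j)\Big)+o(1)\to\exp\E\Psi\big(\sqrt L(sT+t\vt^\star)\big).
\]
The left side is the characteristic function of the sum, which proves the lemma.\qed

\subsection{Local Convergence}
Join sample $i$ to feature $j$ by an edge of weight $A_{ij}$ when $|A_{ij}|>\eta$. Give the vertices marks $(T_j,\lambda_j,H_j)$ and $(S_i,G_i,U_i)$, where the Gaussian and uniform marks are independent of each other and of $A$. This is a bipartite Erd\H os--R\'enyi graph of bounded mean degree. By the standard exploration argument \cite{AS}, the balls about two uniformly chosen vertices of a given type converge in law to independent balls of the level-$\eta$ tree.

Call a local function \emph{nice} if it is almost surely continuous in the weights and marks. Evaluate it at the vertices of the finite graph, with value $0$ where the relevant ball has a cycle. Then
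\begin{equation}\label{eq:lln}
\text{the average of a nice function $g$ over the vertices of its type converges in probability to }\E g .
\end{equation}
By truncation, this extends to unbounded functions that are uniformly integrable. Nice functions of level $\eta$ are dense in the closures $\HH_{\rm f}^\eta,\HH_{\rm s}^\eta$ of the local functions of level $\eta$.

For a nonnegative function $\varphi$ of the tree with a distinguished edge, Mecke's formula gives
\begin{equation}\label{eq:mtp}
\E\sum_{j\sim o}\varphi(o,j)=\frac1\delta\,\E\sum_{i\sim o}\varphi(i,o),
\end{equation}
with a sample root on the left and a feature root on the right. Indeed, both sides integrate $\varphi$ over two independent trees joined by an edge whose weight has measure $\nu$.

\subsection{A Norm Bound}
Fix $K$, and let $\eta<\min(1,K)$. With $\Gamma$ an independent standard Gaussian matrix, put
\[
B_{ij}=A_{ij}\one\{|A_{ij}|\le K\},\qquad B^\eta_{ij}=A_{ij}\one\{\eta<|A_{ij}|\le K\}+\frac{b_\eta}n+\frac{\sigma\Gamma_{ij}}{\sqrt n}.
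\]
Both $n\E B_{ij}$ and $n\E B^\eta_{ij}$ tend to $b_K$. Let $X^K$ and $X_\eta^K$ denote $X$ and $X_\eta$ without the terms with $|a_{oj}|>K$.

The operator norm of $B$ can diverge. The next lemma is a substitute, and its proof adapts the symmetrization argument for the $\infty\to2$ norm in \cite{RV}. For a matrix $W$ and $0<s\le1$, let
\[
N_s(W)=\sup_{|\vt|_2\le1}\ \max_{|I|\le sm}\ \frac1m\sum_{i\in I}|(W\vt)_i| .
\]

\begin{lemma}\label{lem:norm}
There is a constant $C_K$, independent of $\eta$ and $s$, such that $\limsup_n\E N_s(W)\le C_Ks^{1/8}$ for $W=B$ and for $W=B^\eta$, with or without its Gaussian term. Moreover, for every local $\vt$ and every event $E$,
\begin{equation}\label{eq:treenorm}
\E\big[|X_\eta^K(\vt)|;E\big]+\E\big[|X^K(\vt)|;E\big]\le C_K\Pro(E)^{1/8}\|\vt\|_2 .
\end{equation}
\end{lemma}

\begin{proof}
The mean matrix contributes at most $Cs$. The Gaussian term contributes at most $C\sqrt s$ in expectation, by its operator norm. So let $W$ have independent entries with $|W_{ij}|\le K$ and $\E W_{ij}^2\le C/n$, and consider $W-\E W$. By duality and symmetrization, it suffices to show that
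\[
\E\max_u\|(\epsilon\odot W)^\top u\|\le Cs^{1/8}\sqrt n .
\]
Here $\epsilon$ has independent random signs, $\odot$ is the entrywise product, and $u\in\{0,\pm1\}^m$ has at most $sm$ nonzero entries.

Let $d_j=\sum_iW_{ij}^2$, so that $\E d_j\le C_1$. Remove the largest entries of column $j$ until the squares of the rest sum to at most $C_1+1$. Let $k_j$ be the number removed. If $k_j>k$, then
\[
d_j>\sqrt k\qquad\text{or}\qquad\sum_iW_{ij}^2\one\{W_{ij}^2\le k^{-1/2}\}>C_1+1 .
\]
By Bernstein's inequality, both events have probability at most $Ce^{-c\sqrt k}$. Thus $k_j$ and $d_j$ have bounded moments of all orders. Write $W=W'+W''$, where $W''$ holds the removed entries.

Let $J=\max_{|I|\le sm}\sum_{i\in I}\sum_jW_{ij}^2$. The row sums of squares have bounded second moments, so Cauchy--Schwarz gives $\E J\le C\sqrt s\,n$. If $u$ has support $I$, then
\[
\|(\epsilon\odot W'')^\top u\|^2\le\sum_jk_j\sum_{i\in I}W_{ij}^2\le\Big(\sum_jk_j^2d_j\Big)^{1/2}J^{1/2}.
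\]
The right side has expectation at most $Cs^{1/4}n$.

Given $W$, the function $\epsilon\mapsto\|(\epsilon\odot W')^\top u\|$ is convex and $\sqrt{C_1+1}$-Lipschitz, and its mean is at most $\sqrt J$. By Talagrand's inequality for convex Lipschitz functions, its deviations are sub-Gaussian with a bounded constant. There are at most $(2e/s)^{sm}$ vectors $u$. The expected maximum is therefore at most $\sqrt J+C\sqrt{sm\log(2e/s)}$. This proves the matrix bounds.

Now let $\vt$ be nice, and let $W$ be $B^\eta$ without its Gaussian term. By \eqref{eq:lln}, the empirical law of the entries of $WD\vt$ converges to the law of $X_\eta^K(\vt)$, and $|\vt|_2\to\|\vt\|_2$. Summing the $\lfloor\Pro(E)m\rfloor$ largest absolute entries and applying Fatou's lemma gives \eqref{eq:treenorm} for $X_\eta^K$. By \eqref{eq:mtp} and Cauchy--Schwarz, $X_\eta^K$ is continuous from $L^2$ to $L^1$ for fixed $\eta$. So the bound holds for all local $\vt$. Letting $\eta\downarrow0$ gives it for $X^K$.
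\end{proof}

\section{Asymptotic Analysis with Bounded Jumps}
We truncate \eqref{eq:Vn} in two ways, by means of indicators $\omega_i$ and $\iota_j$:
\begin{align*}
\text{(deletion)}\qquad&\omega_i=\one\{\max_j|A_{ij}|\le K\},&&\iota_j=1;\\
\text{(zeroing)}\qquad&\omega_i=1,&&\iota_j=\one\{\max_i|A_{ij}|\le K\}.
\end{align*}
In either case, let $V_n^K$ be the minimum, over vectors with $\vt_j=\iota_j\vt_j$, of
\[
F_n(\vt)=\frac1m\sum_i\omega_i\Lm(Z_i(\vt))+R_n(\vt),\qquad Z_i(\vt)=y_i(BD\vt)_i+\chi(T,\vt)-\etr|\vt|_p .
\]
The labels are the original ones, generated from the uniform variables $U_i$. Since $\Lm\ge0$,
\begin{equation}\label{eq:sandwich}
V_n^{K,\rm del}\le V_n\le V_n^{K,\rm zero}.
\end{equation}
Let $V_{n,M}^K$ be the minimum under the further constraint $\max_j|\vt_j|\le M$.

Define $\omega$ and $\iota$ on the tree in the same way. Let $\F^K(\vt,\alpha,e)$ be the full objective in \eqref{eq:F}, with $\omega\Lm$ in place of $\Lm$ and $X^K$ in place of $X$. Let $\F^K(\vt)$ be its infimum over $\alpha\ge\alpha(\vt)$ and $e$. By \eqref{eq:treenorm}, both extend continuously to $\vt\in\HH_{\rm f}$. Put $\V^K=\inf\{\F^K(\vt):\vt=\iota\vt\}$.

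\begin{proposition}\label{prop:K}
For both truncations, $\E V_n^K\to\V^K$. Moreover, $\limsup_n\E V_{n,M}^K\le\F^K(\vt)$ for every local $\vt=\iota\vt$ with $|\vt|\le M$.
\end{proposition}

The proof occupies the rest of this section. Constants may depend on $K$.

\subsection{Smoothing the Loss and the Link}
Mollifying $\Lm$ changes it by a uniformly small amount and preserves our hypotheses. So we may assume that its first three derivatives are bounded.

Given $s\in(0,1)$, choose a smooth $\tilde\pi:\R\to[0,1]$ with bounded derivatives and $\E|\pi-\tilde\pi|(\Xi_0)\le s^2$. By Lemma~\ref{lem:score} and Assumption~\ref{ass:3}, replacing $\pi$ by $\tilde\pi$ changes at most $sm$ labels, with probability tending to one. The optimal values then change by at most $CN_s(B)$. On the tree, $\sigma\zeta S+X(T)$ has the law of $\Xi_0$. So \eqref{eq:treenorm} shows that $\F^K(\vt)$ changes by at most $Cs^{1/4}\|\vt\|_2$. Since $s$ is arbitrary, we may assume that $\pi$ has three bounded derivatives as well.

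\subsection{Bounding the Coordinates}
We claim that
\begin{equation}\label{eq:box}
\lim_{M\to\infty}\limsup_n\E\big[V_{n,M}^K-V_n^K\big]=0 .
\end{equation}
Let $\widehat\vt$ attain $V_n^K$, and let $\vt^{(j)}$ be the minimizer under the additional constraint $\vt_j=0$. Put $u_i=-\omega_i\Lm'(Z_i(\vt^{(j)}))\in[0,1]$ and $h_j=\sum_iu_iy_iB_{ij}$.

Replace each loss in $F_n$ by its tangent at $Z_i(\vt^{(j)})$. This gives a convex minorant of $F_n$ with the same value and directional derivatives at $\vt^{(j)}$. Hence $\vt^{(j)}$ minimizes it over the feasible vectors with $\vt_j=0$. Setting a coordinate to zero does not increase $|\vt|_p$, so
\[
F_n(\vt^{(j)})\ge F_n(\widehat\vt)\ge F_n(\vt^{(j)})+\frac1n\Big(\frac r2\widehat\vt_j^2-C(1+|T_j|+|h_j|)|\widehat\vt_j|\Big).
\]
Thus $|\widehat\vt_j|\le C(t_j+|h_j|)$, where $t_j=1+|T_j|$.

Condition on $A-B$, which determines $\omega$ and $\iota$. The entries of $B$ are then independent and bounded by $K$, with means and second moments $O(1/n)$. Let $\mathcal G$ be generated by the labels and the columns other than $j$. The $u_i$ are $\mathcal G$-measurable, and $B_{1j},\dots,B_{mj}$ are independent given $\mathcal G$. Put $c_i=\E[B_{ij}\mid\mathcal G]$ and $s_i=\E[B_{ij}^2\mid\mathcal G]$. Then
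\[
\E[h_j^4\mid\mathcal G]\le C\Big[\Big(\sum_i|c_i|\Big)^4+\Big(\sum_is_i\Big)^2+\sum_is_i\Big].
\]
The pairs $(c_i,s_i)$ are bounded and independent over $i$, and $\E s_i\le C/n$. Given the other columns, $y_i=1$ has probability $\pi(x+\sqrt{\lambda_j}T_jB_{ij})$ for a fixed $x$. Summing over the two labels gives
\[
\E|c_i|\le|\E B_{ij}|+2\|\pi'\|_\infty\sqrt{\lambda_j}\,|T_j|\,\E B_{ij}^2\le Ct_j/n .
\]
Expanding the powers yields $\E h_j^4\le Ct_j^4$, and so $\E\widehat\vt_j^4\le Ct_j^4$.

Let $\widehat\vt^M$ be $\widehat\vt$ clipped to $[-M,M]^n$. Then
\[
\E|\widehat\vt-\widehat\vt^M|_2^2\le\frac Cn\sum_j\min(t_j^2,t_j^4/M^2).
\]
By Assumption~\ref{ass:2}, this tends to zero as $n\to\infty$ and then $M\to\infty$. Finally, $V_{n,M}^K-V_n^K$ is bounded, and it is at most $C(1+N_1(B))|\widehat\vt-\widehat\vt^M|_2$. This proves \eqref{eq:box}.

\subsection{Replacing the Small Entries}
Define $V_{n,M}^{K,\eta}$ as $V_{n,M}^K$, with $B^\eta$ in the margins and with labels generated from $A-B+B^\eta$. The indicators $\omega,\iota$ are unchanged. We claim that, for fixed $M$,
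\begin{equation}\label{eq:lind}
\lim_{\eta\downarrow0}\limsup_n\big|\E V_{n,M}^K-\E V_{n,M}^{K,\eta}\big|=0 .
\end{equation}
Let $d\vt$ be the uniform probability measure on the feasible box. For $\beta>0$, put
\[
\Phi=-\frac1\beta\log\int e^{-\beta mF_n(\vt)}\,d\vt .
\]
Shrink the box by a factor $s\in(0,1)$ towards the minimizer. Convexity and Jensen's inequality give
\[
0\le\frac\Phi m-\min F_n\le s\Big(\int F_n\,d\vt-\min F_n\Big)+\frac n{\beta m}\log\frac1s .
\]
By Lemma~\ref{lem:norm}, $\limsup_n\E\int F_n\,d\vt\le C$ for both models, uniformly in $\eta$. It therefore suffices to compare $\E\Phi/m$ for fixed $\beta$. Constants may now depend on $M$ and $\beta$, but not on $\eta$.

Replace $B_{ij}$ by $B_{ij}^\eta$ one entry at a time. Let $\Phi_\pm(x)$ be the value of $\Phi$ when the current entry equals $x$ and $y_i=\pm1$. Its first three derivatives are bounded. Let $\Phi_{-i}$ and $\langle\cdot\rangle_{-i}$ be the corresponding value and Gibbs average without the $i$th loss. Nonnegativity of $\Lm$ and Jensen's inequality give
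\[
0\le\Phi_\pm(x)-\Phi_{-i}\le C(\Lambda+|x|),\qquad \Lambda=1+\Big\langle\Big|\sum_{l\ne j}\tilde B_{il}\sqrt{\lambda_l}\,\vt_l\Big|\Big\rangle_{-i},
\]
where $\tilde B$ is the current matrix. Given $A-B$, this Gibbs measure is independent of row $i$ of $\tilde B$. A second moment computation then gives $\E[\Lambda\mid A_{ij},\Gamma_{ij}]\le C$ for large $n$. Let $g(x)$ be the average of $\Phi_\pm(x)$ over $y_i$. The $k$th derivative of the label probability is at most $Ct_j^k$ in absolute value, so
\[
|g^{(k)}(x)|\le Ct_j^k(\Lambda+|x|),\qquad k=1,2,3 .
\]

The event $|A_{ij}|>\eta$ has probability $O_\eta(1/n)$. On it, the entry changes by $b_\eta/n+\sigma\Gamma_{ij}/\sqrt n$. Its contribution to the error is $O_\eta(t_jn^{-3/2})$.

On the event $|A_{ij}|\le\eta$, the function $g$ does not depend on $A_{ij}$ or $\Gamma_{ij}$. Expand it to second order at $0$. The remainder is at most $Ct_j^2x^2\min(1,t_j|x|)(\Lambda+|x|)$. By \eqref{eq:array}, the first moments differ by $o(1/n)$, and the second moments by $(v_\eta+o(1))/n$. The contribution is thus at most
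\[
\frac Cn\,t_j^2\big(v_\eta+\min(1,\eta t_j)+o(1)\big),
\]
with $o(1)$ uniform in $i,j$. Sum over $i,j$, divide by $m$, and let $n\to\infty$. The result is at most $C\,\E[t^2(v_\eta+\min(1,\eta t))]$, where $t=1+|T|$. This tends to zero with $\eta$, which proves \eqref{eq:lind}.

\subsection{The Auxiliary Problem}
We use Gordon's inequality \cite{Gor} in the following form. Let $P_{xy}$ and $P'_{xy}$ be continuous centered Gaussian processes on a product of compact sets. Suppose that $\E P_{xy}P_{x'y'}\ge\E P'_{xy}P'_{x'y'}$ always, with equality when $x=x'$. Then, for every continuous deterministic $c_{xy}$,
\[
\E\min_x\max_y(P_{xy}+c_{xy})\ge\E\min_x\max_y(P'_{xy}+c_{xy}).
\]

Put $v=DT/\|DT\|$, $S=\Gamma v$, $\mu_n(\vt)=v^\top D\vt/\sqrt n$ and $w=w(\vt)=D\vt/\sqrt n-\mu_n(\vt)v$. Condition on $(A,S,U)$, which determines the labels. Since $w\perp v$, the margins have the law of $Z_i^0(\vt)+\sigma(\Gamma'w)_i$. Here $\Gamma'$ is an independent standard Gaussian matrix, and
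\[
Z_i^0(\vt)=y_i\Big(\sum_{j:\,\eta<|A_{ij}|\le K}A_{ij}\sqrt{\lambda_j}\vt_j+b_\eta(\one,D\vt)+\sigma\mu_n(\vt)S_i\Big)+\chi(T,\vt)-\etr|\vt|_p .
\]
Since $\Lm$ is $1$-Lipschitz, $V_{n,M}^{K,\eta}$ has the law of
\[
\min_{\vt,\,h\in\R^m}\ \max_{|u|_2\le1}\ \frac1m\sum_i\omega_i\Lm(Z_i^0(\vt)+h_i)+R_n(\vt)+(u,h)-\sigma(u,\Gamma'w).
\]
This objective is convex in $(\vt,h)$ and linear in $u$. For now, restrict $h$ to a ball.

Fix any constant $\bar\alpha$ that bounds $\|w\|$ on the box. Add dummy variables $\alpha\in[\|w\|,\bar\alpha]$ to the minimum and $\beta\in[|u|_2,1]$ to the maximum. With $g_0\sim\mathcal N(0,1)$ independent, consider
\[
P=-(u,\Gamma'w)+\frac{g_0\alpha\beta}{\sqrt m},\qquad P'=-\alpha(u,G)-\frac{\beta H^\top w}{\sqrt m}.
\]
At two points, the covariance of $P$ minus that of $P'$ equals
\[
\frac1m\big(\alpha\alpha'-w^\top w'\big)\big(\beta\beta'-(u,u')\big)\ge0 .
\]
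Let $\phi_n$ be the min-max value with $\sigma P'$ in place of $-\sigma(u,\Gamma'w)$.

First restrict the minimum to $\alpha=\|w\|$. Gordon's inequality applies, and the restriction can only raise the auxiliary value. The term with $g_0$ has expected size $O(m^{-1/2})$. So the expected original value is at least $\E\phi_n-O(m^{-1/2})$.

Next exchange the minimum and maximum in the original problem, restrict to $\beta=|u|_2$, and apply the inequality to the negated processes. Since max-min is at most min-max, the expected original value is at most $\E\phi_n+O(m^{-1/2})$.

These errors do not depend on the radius of the ball, which we now send to infinity. Maximizing over $(u,\beta)$ and writing $e=h-\sigma\alpha G$, we obtain $\E V_{n,M}^{K,\eta}=\E\phi_n+o(1)$, where
\begin{equation}\label{eq:AO}
\phi_n=\min_{\vt,\ \|w\|\le\alpha\le\bar\alpha,\ e}\ \frac1m\sum_i\omega_i\Lm\big(Z_i^0(\vt)+\sigma\alpha G_i+e_i\big)+\big(|e|_2-\tau_n(\vt)\big)_++R_n(\vt)
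\end{equation}
and $\tau_n(\vt)=\sigma H^\top w/\sqrt m$.

Two further changes cost $o(1)$ in expectation. We replace $\tau_n$ by $\sigma\delta^{-1/2}(H,D\vt)$. We also replace $y_i$ by the nice function $Y_\eta$, defined as $Y$ with $X_\eta(T)$ in place of $X(T)$. This changes $o(m)$ labels in expectation, so Lemma~\ref{lem:norm} applies.

\subsection{Passing to the Tree}
Let $Z_\eta$ and $\F_\eta^K(\vt,\alpha,e)$ be the margin and objective on the tree, with $X_\eta^K$ and $Y_\eta$ in place of $X^K$ and $Y$. We have $\Pro(Y_\eta\ne Y)\to0$ as $\eta\downarrow0$. So \eqref{eq:small} and \eqref{eq:treenorm} give numbers $\epsilon_\eta\to0$ such that
\begin{equation}\label{eq:eta}
|\F_\eta^K(\vt,\alpha,e)-\F^K(\vt,\alpha,e)|\le\epsilon_\eta\|\vt\|_2\qquad\text{for all }\vt\in\HH_{\rm f}^\eta\text{ and all }\alpha,e .
\end{equation}

\paragraph{Upper bound.} Take nice functions $\vt=\iota\vt$ and $e$ with $|\vt|\le M$, and take $\alpha>\alpha(\vt)$. Choose $\bar\alpha\ge\alpha$, and $\eta$ below the levels of $\vt$ and $e$. Evaluate $\vt$ and $e$ on the finite graph. By \eqref{eq:lln}, the resulting point is feasible in \eqref{eq:AO} with probability tending to one, and its cost converges in probability to $\F_\eta^K(\vt,\alpha,e)$. Since $\phi_n$ is bounded, \eqref{eq:lind} and \eqref{eq:eta} give
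\[
\limsup_n\E V_{n,M}^K\le\F^K(\vt,\alpha,e).
\]
Density and continuity now give the second assertion of Proposition~\ref{prop:K}. They also give $\limsup_n\E V_n^K\le\V^K$.

\paragraph{Lower bound.} Consider random vectors $v^n$, indexed by one type of vertex, with $\E|v^n|_2^2$ bounded. Say that they converge weakly to an element $v$ of $\HH_{\rm f}^\eta$ or $\HH_{\rm s}^\eta$ if $\E(v^n,g)\to\E[vg]$ for every nice $g$ of level $\eta$. By \eqref{eq:lln}, $\limsup|\E(v^n,g)|\le C\|g\|_2$. Separability and the Riesz representation theorem therefore give a weakly convergent subsequence. By truncation, the convergence extends to test functions whose squares are uniformly integrable. H\"older's inequality gives $\liminf\E|v^n|_{p'}\ge\|v\|_{p'}$ for $1\le p'\le2$.

Let $(\widehat\vt,\widehat\alpha,\widehat e)$ minimize \eqref{eq:AO}. Since $|\widehat e|_2\le C+|\tau_n(\widehat\vt)|$, the quantity $\E|\widehat e|_2^2$ is bounded. Take a subsequence realizing $\liminf\E\phi_n$ along which $\widehat\vt\to\vt$ and $\widehat e\to e$ weakly, and $\E\widehat\alpha\to\alpha$. Then $\vt=\iota\vt$ and $\|\vt\|_2\le M$. Also $\E\mu_n(\widehat\vt)\to\mu(\vt)$ and $\E\tau_n(\widehat\vt)\to\tau(\vt)$. The vectors $\sqrt n\,w(\widehat\vt)$ converge weakly to $\sqrt L(\vt-\mu(\vt)T/\zeta)$, whose $L^2$ norm is $\alpha(\vt)$. Hence $\alpha\ge\alpha(\vt)$.

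We bound the three terms of \eqref{eq:AO}. By Jensen's inequality,
\[
\liminf\E\big(|\widehat e|_2-\tau_n(\widehat\vt)\big)_+\ge\big(\|e\|_2-\tau(\vt)\big)_+ .
\]
Next, bound $\rho$ below by its tangent at a nice function $g$, pass to the limit, and let $g\to\vt$ in $L^2$. This gives $\liminf\E R_n(\widehat\vt)\ge\E\rho(T,L,\vt)$.

For the loss, take a nice sample function $x$ of level $\eta$. Put $u=-\omega\Lm'(x)\ge0$ and $\widehat Z=Z^0(\widehat\vt)+\sigma\widehat\alpha G$. The loss term is at least
\[
(\omega,\Lm(x))+(u,x)-(u,\widehat Z+\widehat e).
\]
Exchanging the order of summation, the sparse part of $(u,\widehat Z)$ equals
\[
\frac1m\sum_j\widehat\vt_j\sqrt{\lambda_j}\sum_{i:\,\eta<|A_{ij}|\le K}A_{ij}Y_{\eta,i}u_i .
\]
This tests $\widehat\vt$ against a function bounded by a constant times the degree. By \eqref{eq:mtp}, its expectation converges to the corresponding part of $\E[uZ_\eta(\vt,\alpha)]$. Every other part of $(u,\widehat Z)$ is a bounded statistic of $(\widehat\vt,\widehat\alpha)$, times an average that converges in $L^1$ to a constant. The only nonlinear statistic is $|\widehat\vt|_p$, and its coefficient is nonpositive. Hence $\limsup\E(u,\widehat Z)\le\E[uZ_\eta(\vt,\alpha)]$. Now let $x\to Z_\eta(\vt,\alpha)+e$ in $L^1$. The expected loss term has lower limit at least $\E[\omega\Lm(Z_\eta(\vt,\alpha)+e)]$.

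Altogether, $\liminf\E\phi_n\ge\F_\eta^K(\vt,\alpha,e)\ge\V^K-\epsilon_\eta M$. Let $\eta\downarrow0$ using \eqref{eq:lind}, and then $M\to\infty$ using \eqref{eq:box}. This proves Proposition~\ref{prop:K}.\qed

\section{Asymptotic Analysis with Unbounded Jumps}
By the definition of a rule, $\inf_K\V^{K,\rm zero}=\V$. The next lemma handles the other side of \eqref{eq:sandwich}.

\begin{lemma}\label{lem:cluster}
We have $\sup_K\V^{K,\rm del}\ge\V$.
\end{lemma}

\begin{proof}
In this proof, $\F^K$ refers to deletion. For local $\vt$, we have $X^K(\vt)=X(\vt)$ on $\{\omega=1\}$. So $\F^K(\vt)$ is nondecreasing in $K$. Take $K_l\uparrow\infty$, and let $\bar\V$ be the increasing limit of $\V^{K_l}$. Choose a local $\vt^l$, a number $\alpha_l\ge\alpha(\vt^l)$ and a function $e_l$ with $\F^{K_l}(\vt^l,\alpha_l,e_l)\le\V^{K_l}+1/l$.

For $l'\ge l$ we have $\F^{K_l}(\vt^{l'})\le\bar\V+1/l$. The functions $\F^{K_l}$ are uniformly strongly convex, so $(\vt^l)$ is Cauchy in $L^2$. In particular, the squares $(\vt^l)^2$ are uniformly integrable.

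Fix $K_0$ with $\delta\,\nu(|x|>K_0)^2<1$, and assume $K_l>K_0$. The norms $\|e_l\|_2$ are bounded, because the objective is. The numbers $\sigma\alpha_l$ are bounded too. To see this, restrict the expected loss to the event that $G<0$ and the root has no edge with $|a|>K_0$. Then use $\Lm(t)\ge-ct-C$, and \eqref{eq:treenorm} with $K=K_0$.

Call the components formed by the edges with $|a|>K_0$ \emph{clusters}. They are subcritical branching processes, so they are finite almost surely. Call a vertex \emph{bad} if its cluster has more than $l$ vertices or contains an edge with $|a|>K_l$. This is a local property, it is constant on clusters, and its probability tends to zero as $l\to\infty$. Let $\tilde\vt^l$ equal $0$ at bad vertices and $\vt^l$ elsewhere. Then $\tilde\vt^l$ is a rule, and $\|\tilde\vt^l-\vt^l\|_2\to0$ by uniform integrability.

Evaluate the untruncated objective at $(\tilde\vt^l,\max(\alpha_l,\alpha(\tilde\vt^l)),e_l)$. All scalar statistics, and the penalty, change by $o(1)$. It remains to control $X$.

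If the sample root is not bad, then $\omega=1$, and $\tilde\vt^l=\vt^l$ across all its edges with $|a|>K_0$. Hence
\[
X(\tilde\vt^l)-X(\vt^l)=X^{K_0}(\tilde\vt^l-\vt^l).
\]
The right side tends to zero in $L^1$, by \eqref{eq:treenorm}.

If the root is bad, then $\tilde\vt^l=0$ across all those edges, so $X(\tilde\vt^l)=X^{K_0}(\tilde\vt^l)$. Its loss is at most $|X^{K_0}(\tilde\vt^l)|+|e_l|+C(1+|S|+|G|)$. By \eqref{eq:treenorm} and Cauchy--Schwarz, the expectation of this over the bad event tends to zero.

Both estimates use only the fixed constant $C_{K_0}$. Therefore $\V\le\F(\tilde\vt^l)\le\bar\V+o(1)$.
\end{proof}

\begin{proposition}\label{prop:value}
We have $V_n\to\V$ in probability.
\end{proposition}

\begin{proof}
Let $\vt^{-i}$ solve the deletion problem without sample $i$. Adding that sample raises the optimal value by an amount between $0$ and $\Lm(Z_i(\vt^{-i}))/m$. Since $\vt^{-i}$ is independent of row $i$, this amount has second moment at most $C_K/m^2$. The Efron--Stein inequality gives $\operatorname{Var}V_n^{K,\rm del}\le C_K/m$.

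By Proposition~\ref{prop:K}, Lemma~\ref{lem:cluster} and \eqref{eq:sandwich}, it follows that $\E(\V-V_n)_+\to0$. The other side of \eqref{eq:sandwich} gives $\limsup\E V_n\le\V$. Hence $\E|V_n-\V|\to0$.
\end{proof}

\section{Proofs of Theorem~\ref{thm:main} and Its Corollaries}\label{app:final}

\subsection{Parts (a)--(c)}
Part (a) is Proposition~\ref{prop:value} with $\gamma=0$.

For (b), we display the dependence on $\gamma$. Let $\widehat f=\frac1n\sum_jf(T_j,\lambda_j,\sqrt n\widehat\theta_j)$ and $f^\star=\E f(T,L,\vt^\star)$. Clearly $V_n(\gamma)\le V_n(0)+\gamma\widehat f$. On the other hand,
\[
|\E f(T,L,\vt)-f^\star|\le C\|\vt-\vt^\star\|_2+\|\vt-\vt^\star\|_2^2 .
\]
With \eqref{eq:growth}, this gives $\V(\gamma)\ge\V(0)+\gamma f^\star-C\gamma^2$. Hence $\gamma(\widehat f-f^\star)\ge-C\gamma^2-o_P(1)$ for small $\gamma$ of either sign. So $\widehat f\rP f^\star$. Smooth compactly supported $f$ give weak convergence of the empirical law. The choice $f=x^2$ and Assumption~\ref{ass:2} give convergence of its second moments. This proves (b).

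For (c), pass to a subsequence along which (b) holds almost surely. Then $|\sqrt n\widehat\theta|_p\to\|\vt^\star\|_p$. By Lemma~\ref{lem:score} and Assumption~\ref{ass:3}, the margin $y\langle x,\widehat\theta\rangle$ of a fresh sample converges in law to $Y_0\Xi_1+\chi\E[T\vt^\star]$. This proves \eqref{eq:err}.

If $\vt^\star\ne0$, distinct budgets give distinct thresholds, and only countably many of these can be atoms. If also $\sigma>0$ or $\nu(\R)=\infty$, then $\Xi_1$ is infinitely divisible with a Gaussian part or an infinite L\'evy measure. Such a law has no atoms \cite[Theorem 27.4]{Sato}.

\subsection{Part (d)}
Suppose that $\vt^\star=0$. For deletion, $\F\ge\F^K$ and $\F^K$ is continuous. So $\inf\F\ge\F^K(0)\ge\Lm(0)\E\omega$, by the Lipschitz bound and Jensen's inequality in $G$. Letting $K\to\infty$ gives $\inf\F\ge\Lm(0)$.

To reach a contradiction, it suffices to find a rule with $\tau(\vt)\ge0$ and
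\begin{equation}\label{eq:descent}
\E Z(\vt,\alpha(\vt))+\tau(\vt)>0 .
\end{equation}
Indeed, the objective at $(t\vt,t\alpha(\vt),t\tau(\vt))$ equals $\Lm(0)$ at $t=0$ and has a negative right derivative there. Below, $\iota$ indicates that the feature root has no edge with $|a|>K$, and $k$ is a large number.

If $\sigma>0$, take $\vt=\iota\sign(H)\one\{|H|>k\}$. Reversing all the marks $H$ reverses $\vt$ and preserves the labels. So $\E Z=-\etr\E|\vt|$, while $\tau(\vt)\ge ck\E|\vt|$. This gives \eqref{eq:descent}.

If $\nu\ne0$, choose $\eta<K$ with $\nu(\eta<|x|\le K)>0$. At a feature root, put
\[
N=\sum_{i\sim o,\ \eta<|a_{io}|\le K}Y_ia_{io},\qquad g=\sign(N)\one\{|N|>k\},\qquad\vt=\iota\,\big(g-\E[g\mid T,L]\big).
\]
Given $(T,L)$, the variable $N$ is compound Poisson with nonzero bounded jumps. It is thus unbounded, with a bounded conditional mean. Also, $\iota$ is independent of $(N,T,L)$.

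Since $\E[\vt\mid T,L,H]=0$, the drift term, $\mu(\vt)$, $\tau(\vt)$ and $\E[T\vt]$ all vanish. Edges with $|a|\le\eta$ contribute nothing to $\E[YX(\vt)]$, because $Y$ depends on such a child only through $(a,T,L)$. By \eqref{eq:mtp},
\[
\E Z=\delta^{-1}\E[\sqrt LN\vt]-\etr\E|\vt|\ge(ck-C)\,\Pro(|N|>k)\,\E\iota>0 .
\]
To make $\vt$ a rule, define $g$ using the labels $Y_{\eta'}$ for a small $\eta'$. The equality above still holds, with $N$ unchanged. Its right side stays positive, since $Y_{\eta'}\to Y$ in probability by Assumption~\ref{ass:3}. This proves (d).

\subsection{Losses of Exponential Growth}
Let $\nu=0$, $\sigma>0$ and $\Lm(t)\le Ce^{C|t|}$, and let $\F$ be the constrained functional. We prove Proposition~\ref{prop:value} in this setting, again with the penalty $\rho$. Let $\Lm_k$ be the largest $k$-Lipschitz minorant of $\Lm$. After rescaling, the results above apply to $\Lm_k$, with the term $k(\|e\|_2-\tau)_+$. Call the corresponding functional $\F_k$ and its infimum $\V_k$. Note that $\F_k\le\F$.

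For the lower bound, $V_n$ is at least the optimal value for $\Lm_k$, which converges to $\V_k$. Near-minimizers $(\vt_k,\alpha_k,e_k)$ are bounded, as in Lemma~\ref{lem:cluster}. Take a weak limit $(\vt,\alpha,e)$. Weak lower semicontinuity for each fixed $k$, followed by monotone convergence, gives $\|e\|_2\le\tau(\vt)$ and $\F(\vt)\le\lim_k\V_k$.

Since the tree is a single vertex, $Z$ depends on $\vt$ through finitely many $L^2$-continuous statistics. We may replace $e$ by $e_+$, and rescale it when $\tau$ decreases. Dominated convergence then shows that $\F$ is upper semicontinuous on $\{\tau\ge0\}$. Rules are dense in this half-space, so $\V\le\lim_k\V_k$. Thus $\E(\V-V_n)_+\to0$.

For the upper bound, fix a rule $\vt$ bounded by $M$, and any $K$. Let $\widehat\vt$ solve the zeroing problem with loss $\Lm_k$ and box $M$. Let $\vt^{-i}$ solve it with the $i$th loss omitted and the same constraints. Then $\Lm_k(Z_i(\widehat\vt))\le\Lm_k(Z_i(\vt^{-i}))$. The same inequality holds for $\Lm-\Lm_k$, which is a nondecreasing function of $\Lm_k$. Given $A-B$, the bounded vector $\vt^{-i}$ is independent of row $i$ of $B$. So $Z_i(\vt^{-i})$ has exponential moments of every order, bounded uniformly in $n$ and $k$. By Proposition~\ref{prop:K},
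\[
\limsup_n\E V_n\le\F_k(\vt)+\sup_n\E(\Lm-\Lm_k)(Z_1(\vt^{-1}))\le\F(\vt)+o(1)\qquad(k\to\infty).
\]
Hence $V_n\to\V$ in probability.

Parts (a)--(c) follow as before. So does (d), with $\F_k$ for large $k$ as the continuous minorant of $\F$. This completes the proof of Theorem~\ref{thm:main}.\qed

\subsection{Proofs of the Corollaries}
The limit in \eqref{eq:err} depends on the coordinate law only through $(b,\sigma,\nu)$, and Gaussian features have the triplet $(0,1,0)$. This gives the first statement of Corollary~\ref{cor:univ}.

For the second, $\vt^\star\ne0$ by (d), so $\Xi_1$ has a nonzero L\'evy measure. For such a law, $\E\exp(C|\Xi_1|\log(1+|\Xi_1|))=\infty$ when $C$ is large \cite[Theorem 26.1]{Sato}. In particular, $\Xi_1$ is not sub-Gaussian. In the mixture model, $Y_0$ is independent of $\Xi_1$, so
\[
\Pro(Y_0\Xi_1>x)\ge\min(\pi,1-\pi)\,\Pro(|\Xi_1|>x)\qquad(x>0).
\]
The limiting robust accuracy therefore tends to zero as $\ets\to\infty$, but is not $O(e^{-c\ets^2})$ for any $c>0$. This rules out the form $Q(c_1-c_2\ets)$.

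In Corollary~\ref{cor:stable}, \eqref{eq:Xi} shows that $\Xi_1$ is a symmetric stable variable of scale $\|\sqrt L\vt^\star\|_{\mathsf a}$, independent of $Y_0$. Parts (c) and (d) give the formula.\qed

\end{document}
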